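# Price of Anarchy of Radio Access Network Slicing: A Short Proof by Cauchy–Schwarz

Claude

*Autonomous unpublished manuscript*

***Abstract*—Radio access network (RAN) slicing can be modeled as a splittable congestion game among $M$ virtual operators, with linear congestion costs and nonnegative operator-specific prices. D'Oro, Restuccia, Melodia and Palazzo showed that the *Price of Anarchy* (PoA) of this game is at most $(3M+1)/(2M+2)$. We give a short, self-contained proof of their theorem. It consists of the first-order equilibrium condition and one three-line estimate, from which the constant emerges as the sum $M/(M+1)+1/2$. No auxiliary optimization problem is solved. The proof also covers arbitrary compact convex sets of nonnegative allocations, and in that larger class the constant is best possible.**

## I. Introduction

In a sliced RAN, several mobile virtual network operators (MVNOs) serve their users through remote radio heads (RRHs) leased from a common owner. Each MVNO divides its users among the RRHs, weighing congestion against leasing prices. Since it ignores the congestion that it inflicts on its competitors, a Nash equilibrium (NE) can cost more than a centrally planned allocation. The PoA is the ratio between these two costs.

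The main theorem of D'Oro *et al.* [1, Theorem 5] states that, with linear congestion and nonnegative prices, the PoA for $M$ MVNOs is at most $(3M+1)/(2M+2)$. It carries over to player-specific prices a bound of Cominetti, Correa and Stier-Moses [2].

**Challenges.** The equilibrium condition involves the load of every individual MVNO, while the total congestion cost involves only aggregate loads. The individual loads must therefore be eliminated without losing the dependence on $M$. The established approach defines a worst-case ratio $\beta$, proves that $\mathrm{PoA}\le 1/(1-\beta)$, and then evaluates $\beta$ by solving a maximization problem. Most of the proof in [1] is spent on this last step.

**Contributions.** We prove the theorem at full strength without the ratio $\beta$ or the maximization. The idea is to measure both the individual loads and the aggregate load from *half* of their optimal values. On each RRH this leaves the squares of two numbers whose sum is the equilibrium load, and the Cauchy–Schwarz inequality then produces the constant. No result of [1] is used. We also show that the constant cannot be lowered for general convex strategy sets. We do not claim that it is tight for the particular strategy sets of [1].

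**Paper Organization.** Section II defines the game. Section III states the results and contains the entire proof of the PoA bound. Section IV compares the argument with earlier ones, and Section V concludes. Two complementary propositions are proved in the Appendix.

## II. The RAN Slicing Game

### A. Players and Allocation Policies

Let $\mathcal M=\{1,\dots,M\}$ be the set of MVNOs and $\mathcal R$ a finite set of RRHs. MVNO $m$ chooses a vector $\mathbf x_m=(x_{m,r})_{r\in\mathcal R}$, where $x_{m,r}$ is the load that it places on RRH $r$. In [1], an MVNO with $n_m>0$ users chooses from the simplex

$$
\mathcal S_m=\Big\{\mathbf x_m\ge 0:\ \sum_{r}x_{m,r}=n_m\Big\}. \tag{1}
$$

We allow $\mathcal S_m$ to be any nonempty compact convex set of nonnegative vectors, and we put $\mathcal S=\prod_m\mathcal S_m$. For policies $\mathbf x,\mathbf y\in\mathcal S$, the aggregate loads on RRH $r$ are $X_r=\sum_m x_{m,r}$ and $Y_r=\sum_m y_{m,r}$.

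### B. Individual and Social Costs

RRH $r$ has a capacity parameter $N_r>0$, and MVNO $m$ perceives a price $\eta_{m,r}\ge0$ per unit of load on it. In [1], $\eta_{m,r}=\pi_m^{\mathcal P}p_r$ is the product of the MVNO's price sensitivity and the leasing price. The cost of MVNO $m$ is

$$
c_m(\mathbf x)=\sum_{r}x_{m,r}\Big(\frac{X_r}{N_r}+\eta_{m,r}\Big). \tag{2}
$$

We call this game $\mathcal G$. Its social cost $C=\sum_m c_m$ is the sum of a congestion part and a monetary part:

$$
C(\mathbf x)=Q(\mathbf x)+L(\mathbf x),\qquad
Q(\mathbf x)=\sum_r\frac{X_r^2}{N_r},\qquad
L(\mathbf x)=\sum_{m,r}\eta_{m,r}x_{m,r}. \tag{3}
$$

## III. Nash Equilibrium Analysis

**Definition 1.** A policy $\mathbf x\in\mathcal S$ is a NE of $\mathcal G$ if each $\mathbf x_m$ minimizes $c_m$ over $\mathcal S_m$ when the other MVNOs' vectors are held fixed.

Sections III-A, III-B and III-C answer the following questions in turn:

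1) Is there exactly one NE?
2) How much more can it cost than an optimal policy?
3) Can the resulting bound be improved?

### A. Existence and Uniqueness

The next fact is known; see [1, Proposition 3] for the sets (1). The proof of the PoA bound does not depend on it.

**Proposition 2** (Unique NE)**.** *The game $\mathcal G$ has exactly one NE.*

Appendix A includes a proof for completeness.

### B. Bounding the Price of Anarchy

Let $C^{\mathrm{NE}}$ be the social cost of the NE and let $C^{\mathrm{OPT}}=\min_{\mathcal S}C$. We set $\mathrm{PoA}=C^{\mathrm{NE}}/C^{\mathrm{OPT}}$ when $C^{\mathrm{OPT}}>0$, which always holds for the sets (1). Define

$$
\rho_M=\frac{M}{M+1}+\frac12=\frac{3M+1}{2M+2}. \tag{4}
$$

**Theorem 3** (PoA Bound)**.** *If $\mathbf x$ is a NE of $\mathcal G$, then $C(\mathbf x)\le\rho_M\,C(\mathbf y)$ for every $\mathbf y\in\mathcal S$. Hence*

$$
\mathrm{PoA}\le\frac{3M+1}{2M+2},
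$$

*a bound that increases with $M$ and tends to $3/2$.*

*Proof:* MVNO $m$ can move from $\mathbf x_m$ toward $\mathbf y_m$, so the derivative of its cost in that direction is nonnegative. By (2), $\partial c_m/\partial x_{m,r}=(X_r+x_{m,r})/N_r+\eta_{m,r}$. Summing over $m$ gives

$$
\sum_r\frac1{N_r}\sum_m (X_r+x_{m,r})(x_{m,r}-y_{m,r})\ \le\ L(\mathbf y)-L(\mathbf x). \tag{5}
$$

Fix an RRH and drop the index $r$. Then

$$
\begin{aligned}
Y^2+\sum_m(X+x_m)(x_m-y_m)
&=\Big(X-\frac Y2\Big)^2+\sum_m\Big(x_m-\frac{y_m}2\Big)^2+\frac{3Y^2-\sum_m y_m^2}{4}\\
&\ge\frac{M+1}{M}\Big(X-\frac Y2\Big)^2+2\Big(\frac Y2\Big)^2\\
&\ge\frac{X^2}{\frac{M}{M+1}+\frac12}.
\end{aligned} \tag{6}
$$

The first line completes the square in $X(X-Y)$ and in each $x_m(x_m-y_m)$. The other two use the Cauchy–Schwarz inequality $\sum_i a_i^2/w_i\ge(\sum_i a_i)^2/\sum_i w_i$, valid for real $a_i$ and positive $w_i$. The second line applies it to the $M$ numbers $x_m-y_m/2$ with unit weights, and uses $\sum_m y_m^2\le Y^2$, which holds because $y_m\ge0$. The third line applies it to $X-Y/2$ and $Y/2$ with weights $M/(M+1)$ and $1/2$.

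Divide (6) by $N_r$, sum over $r$, and use (5):

$$
\frac{Q(\mathbf x)}{\rho_M}+L(\mathbf x)\ \le\ Q(\mathbf y)+L(\mathbf y)=C(\mathbf y). \tag{7}
$$

Since $\rho_M\ge1$ and $L(\mathbf x)\ge0$, the left side is at least $C(\mathbf x)/\rho_M$. The monotonicity and limit of $\rho_M$ are immediate from (4). ■

*Remark* 1. Inequality (7) is slightly stronger than the theorem. It shows that the factor $\rho_M$ is needed only on the congestion part of the equilibrium cost.

### C. Tightness for Convex Strategy Sets

The proof uses only the convexity of the strategy sets and the nonnegativity of their elements. At this level of generality its constant is exact.

**Proposition 4** (Tightness)**.** *For every $M\ge2$ and $\varepsilon>0$, there is a game $\mathcal G$ with $M$ MVNOs, in which each $\mathcal S_m$ is a line segment inside a simplex (1), such that $\mathrm{PoA}>\rho_M-\varepsilon$.*

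The construction is given in Appendix B. It follows that a better constant for the model of [1] would have to use more about the simplices (1) than their convexity.

## IV. Related Work

Cominetti, Correa and Stier-Moses [2] obtained the constant $(3M+1)/(2M+2)$ for atomic splittable games with player-independent affine costs. Harks [3] improved their bounds for nonlinear polynomial costs. Roughgarden and Schoppmann [4] introduced local smoothness and determined the worst-case PoA when the number of players is unrestricted, which is $3/2$ for affine costs. For the slicing game, Theorem 3 is due to D'Oro *et al.* [1]. Uniqueness of the NE has recently been established for much more general player-specific costs on polymatroid strategy sets [5].

Several ingredients of our proof come from this literature. Summing the first-order conditions, as in (5), is the common starting point of [1]–[4]. Completing the square in an individual load underlies the familiar estimate $x_m(y_m-x_m)\le y_m^2/4$ of [2]–[4]. We also regard its finite-player refinement,

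$$
\sum_m x_m(y_m-x_m)\le\frac{Y^2}{4}-\frac1M\Big(X-\frac Y2\Big)^2, \tag{8}
$$

as belonging to the analyses of [2], [3]. In the language of [4], the conclusion of (6) is a local smoothness inequality with parameters $(1,\,1-1/\rho_M)$. These descriptions of the arguments in [2]–[4] are from memory. Only [1] has been compared with our proof line by line.

The simplification lies in how the constant is reached. The proof in [1] defines $\beta$ as a supremum over RRHs and pairs of policies, and relates it to the PoA in a separate proposition. It then singles out the MVNO with the largest load, maximizes over the comparison load, and normalizes the remaining loads. Finally, it maximizes a quadratic function of $M$ variables under constraints, stating the maximizer without derivation. This occupies equations (19) and (33)–(44) of [1], all of which are replaced here by (5)–(7).

The established route becomes shorter if one starts from (8), but it still requires the evaluation of

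$$
\max_{t\ge0}\Big\{t-\frac34t^2-\frac1M\Big(1-\frac t2\Big)^2\Big\}=\frac{M-1}{3M+1},
$$

followed by the conversion of this value into a PoA bound. Alternatively, one must know the value in advance and verify it. We avoid this step by completing the same square in the aggregate term $X(X-Y)$. The estimate is then already diagonal in $X-Y/2$ and $Y/2$, and the constant is found by adding two weights.

## V. Conclusions

For the RAN slicing game with linear congestion and nonnegative prices, the bound $\mathrm{PoA}\le(3M+1)/(2M+2)$ follows from the first-order condition, completion of squares, and the Cauchy–Schwarz inequality. The argument applies to all compact convex sets of nonnegative allocations, and its constant is optimal for that class. It does not determine the exact worst-case PoA for the full simplices and product-form prices of [1].

## Appendix

### A. Proof of Proposition 2 (Unique NE)

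*Proof:* We use the standard potential function, which also appears in [1]:

$$
\Phi(\mathbf x)=\sum_r\frac{X_r^2+\sum_k x_{k,r}^2}{2N_r}+L(\mathbf x).
$$

Because $\frac12(X_r^2+x_{m,r}^2)-x_{m,r}X_r=\frac12(X_r-x_{m,r})^2$, the difference $\Phi-c_m$ does not depend on $\mathbf x_m$. A minimizer of the continuous function $\Phi$ on the compact set $\mathcal S$ is therefore a NE.

If $\mathbf x$ and $\mathbf y$ are both NEs, then (5) also holds with their roles exchanged. Adding the two inequalities gives

$$
\sum_r\frac1{N_r}\Big[(X_r-Y_r)^2+\sum_m(x_{m,r}-y_{m,r})^2\Big]\le0,
$$

so $\mathbf x=\mathbf y$. ■

### B. Proof of Proposition 4 (Tightness)

*Proof:* Let $\mathcal R=\{0,1,\dots,M\}$. RRHs $1,\dots,M$ have $N_r=1$ and price $0$. RRH $0$ has capacity parameter $N_0$ and price $2M+2$ for every MVNO. Let $\mathcal S_m$ be the segment joining the following two vectors, each of total load $3M+1$:

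| | RRH $0$ | RRH $m$ | Each of the other $M-1$ RRHs |
|---|---|---|---|
| $\mathbf x_m$ | $0$ | $M+3$ | $2$ |
| $\mathbf y_m$ | $M-1$ | $2M+2$ | $0$ |

Under $\mathbf x$ we have $X_0=0$ and $X_r=3M+1$ for $r\ge1$. The marginal costs of MVNO $m$ in the three columns are thus $2M+2$, $4M+4$ and $3M+3$. The derivative of $c_m$ in the direction $\mathbf y_m-\mathbf x_m$ is

$$
(M-1)\big[(2M+2)+(4M+4)-2(3M+3)\big]=0.
$$

Since $c_m$ is convex in $\mathbf x_m$, the policy $\mathbf x$ is the NE. The two social costs are

$$
C(\mathbf x)=M(3M+1)^2,\qquad
C(\mathbf y)=M(2M+2)(3M+1)+\frac{M^2(M-1)^2}{N_0}.
$$

Hence $\mathrm{PoA}\ge C(\mathbf x)/C(\mathbf y)$, and this ratio tends to $\rho_M$ as $N_0\to\infty$. ■
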